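# Learning to Recall with Transformers: Sharp Thresholds and a Sample Size Linear in the Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

To answer a factual query, a transformer must locate the relevant token in its context and then look up the associated label. Vural, Bietti, Soltanolkotabi and Wu gave a sufficient condition, up to polylogarithmic factors, for three gradient steps to teach both skills to a one-layer transformer with random embeddings. We determine the threshold at which this algorithm achieves exact recall, including its leading constant. Below a constant multiple of the threshold, the accuracy tends to zero. The proof shows that all three noise terms in the earlier condition come from the random imbalance of the training labels. Adding the log label frequencies to the logits during training removes them. The sample size that attention requires then grows linearly, instead of quadratically, in the sequence length, and we find the sharp constant for this threshold too.

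## 1 Introduction

Transformers store facts in their weights, and non-orthogonal embeddings let them store nearly as many facts as they have parameters [NLB25]. The same embeddings make learning harder, because every irrelevant token in the context interferes with the gradient.

Vural, Bietti, Soltanolkotabi and Wu [VBSW26] quantified this effect for a retrieval task with vocabulary size $V$, sequence length $L$, sample size $N$, embedding dimension $d$ and MLP width $m$. Their main theorem states that, given enough capacity, three gradient steps reach accuracy $1-o(1)$ if

$$
\frac1{VL^2}\ \ge\ \mathrm{polylog}(V)\left(\frac1{N\sqrt L\,d\,(d\wedge L)}+\frac1{N\sqrt{Vd}\,(d\wedge L)}+\frac1{Nd\sqrt m}\right). \tag{1}
$$

They call the three terms *gradient noise*, *mean bias* and *MLP noise*. For long sequences, (1) asks for a sample size quadratic in $L$. The lower bound proved in their appendix, for methods that use noisy first and second moments of the sequences, is only of order $V\max\{1,L/d^2\}$ up to logarithms. They leave stronger lower bounds for gradient-based training open. This raises the following question.

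> *Where exactly does gradient descent begin to learn the recall task, and can the quadratic cost of a long context be avoided?*

### 1.1 Our Contributions

- **A sharp threshold.** For the algorithm of [VBSW26] we compute the standard deviation $\sigma$ of the learned token scores. Exact recall has its threshold at $1/(VL^2)=\sqrt{8\log V}\,\sigma$, and the accuracy tends to zero below $\sqrt{2\log L}\,\sigma$ (Theorems 1 and 2).
- **A polynomially better rate.** With the logit-adjusted loss, the same three steps have $\sigma\asymp (NLd)^{-1}(d\wedge m)^{-1/2}$. With near-minimal data and parameters, the longest learnable context of the Attention-only model grows from $V^{5/8}$ to $V^{3/4}$. Both exponents are tight.
- **A wider range.** We allow $L=V$, $N\ge VL$ and non-polynomial activations. We also drop the requirements $\phi(0)\ne0$ and $\phi''(0)\ne0$ on the activation $\phi$. In fact, $\phi(0)=0$ removes the MLP noise from the unmodified algorithm.

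### 1.2 Related Work

**Learning dynamics of transformers.** The task, the model and the expression for the key–query gradient come from [VBSW26], who also identified the three noise terms. Their training scheme follows [ORST23]; see also [BCB+23]. Barnfield, Cui and Lu [BCL25] give exact asymptotics for few-step training of attention in binary classification at fixed sequence length. They also show that a signal above $\sqrt{2\log L}$ suffices when the weights are chosen optimally. The extreme-value account of long-context failure in [GFS+26] assumes independent Gaussian scores, whereas here this behavior is derived from training.

**Associative memories and storage capacity.** Our treatment of the last gradient step adapts the outer-product argument of [NLB25]. Sharp capacities of linear memories are studied in [BKN+26, GGM26], and capacities after one optimizer step in [KNW+26]. These three papers give the memory its key directly, so there is no attention to learn.

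**Logit adjustment.** Training with log class frequencies added to the logits is an established method for long-tailed data [RYS+20, MJR+21]. A related initialization speeds up the training of language generation models [MSP+23]. We show that the method saves a polynomial factor in sample size even when the true label distribution is uniform.

## 2 Problem Setting

**Notation.** Limits are taken as $V\to\infty$, and "w.h.p." means with probability $1-o(1)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The $e_a$ are the standard basis vectors, and $c,C$ are positive constants that may change from line to line.

**Problem setup.** An input consists of independent uniform tokens $X=(x_1,\dots,x_L)\in[V]^L$ and an independent uniform position $\ell$. Its label is $y=\Pi(x_\ell)$ for an unknown permutation $\Pi$. We observe $N$ independent examples. Let $N_b$ be the number with label $b$, and put $\hat\pi_b=N_b/N$.

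**Transformer architecture.** The embeddings $Z=[z_1,\dots,z_V]$, the unembeddings $U=[u_1,\dots,u_V]$, the trigger $t$ and the vector $z_{\rm EOS}$ have independent $\mathcal N(0,1/d)$ entries. The attention output is

$$
\mathrm{attn}(X)=\sum_{l=1}^L \mathrm{softmax}_l\Big((z_{x_l}+\mathbb 1_{l=\ell}\,t)^\top W_{\rm KQ}z_{\rm EOS}\Big)\,z_{x_l}.
$$

The *Attention-only* model has logits $U^\top\mathbf V\,\mathrm{attn}(X)$. The *Attention-MLP* model has logits $U^\top\mathbf V\phi(W\mathrm{attn}(X))$, where $W$ is fixed and has independent rows $w_1,\dots,w_m\sim\mathcal N(0,I_d)$.

**Training algorithm.** Starting from $\mathbf V=0$ and $W_{\rm KQ}=0$, we take three full-batch gradient steps on the same data. The first is on $\mathbf V$ with rate $\eta$, the second on $W_{\rm KQ}$ with rate $\gamma$, and the third on $\mathbf V$ with rate $\gamma$. The loss is the average cross-entropy of $\mathrm{softmax}(\text{logits}+\log\pi)$, with one of two choices of $\pi$:

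- The *plain loss* uses $\pi=\mathbb 1/V$. This is the algorithm of [VBSW26].
- The *adjusted loss* uses $\pi=\hat\pi$. The offset is used only during training.

**Network prediction and storage.** As in [VBSW26], $\eta$ is small and $\gamma$ is large. Precisely, we let $\gamma\to\infty$ and then $\eta\to0$. The logits divided by $\gamma$ converge, and the prediction is the argmax of the limit, with ties broken by index. $\mathrm{Accuracy}$ is the probability of a correct prediction on a fresh input.

No ties occur in Theorem 1, nor in Theorem 2 for the plain loss (Appendix B). Those statements therefore hold for all sufficiently small $\eta$ and, given $\eta$, all sufficiently large $\gamma$.

## 3 Main Results

### 3.1 Technical Assumptions

Fix $\varepsilon>0$.

**Assumption 1 (Parameter range).** $V^\varepsilon\le d\le V^{1-\varepsilon}$, $\ V^\varepsilon\le L\le V$, and $(1+\varepsilon)V\log V\le N\le V^{1/\varepsilon}$.

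**Assumption 2 (Attention-only).** $d^2\ge V\log^{C_0}V$ for a sufficiently large constant $C_0$.

**Assumption 3 (Attention-MLP).** The activation $\phi$ is real analytic, all its derivatives grow at most polynomially, and $\phi'(0)\ne0$. Let $\phi_0$ be its mean under $\mathcal N(0,1)$, and let $k_\star$ be the smallest positive degree of a nonzero Hermite coefficient. Put $k=k_\star$ if $\phi_0=0$, and $k=\lceil k_\star/2\rceil$ otherwise. For a sufficiently large $C_0=C_0(\phi)$,

$$\min\{md,\ d^{k+1}\}\ge V\log^{C_0}V.$$

If $\phi_0\ne0$ and the loss is plain, we also require $Nd\ge V^2\log^{C_0}V$.

For $\phi_0=0$ these are the capacity conditions of [VBSW26]. That paper states no condition on $\phi_0$, but Remark 1 in Appendix B shows that one is needed. We therefore read its theorem with $\phi_0=0$, as in its experiments.

Define

$$
\alpha=\frac{\phi(0)}{\phi'(0)},\quad \beta=\frac{\phi''(0)}{\phi'(0)},\quad \nu=1+\alpha\beta,\quad \theta^2=\frac1d+\frac1m,\quad \frac1n=\frac1N+\frac1{VL}.
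$$

For Attention-only, set $\alpha=\beta=\phi_0=0$, $k=1$ and $m=\infty$.

In the degenerate case of the plain loss with $\nu=0$, we assume in addition that $N\ge V^{1+\varepsilon}L\theta/d$. Condition (1) implies this after decreasing $\varepsilon$. Indeed, it gives $N/V\ge\max\{1,L^{3/2}/d^2\}\ge L/d^{4/3}$ and $N/V\ge L^2/(d\sqrt m)$.

### 3.2 Learnability Statement

For the plain loss, let

$$
\sigma^2=\underbrace{\frac{\nu^2\theta^2}{NnLd^3}}_{\text{Gradient noise}}+\underbrace{\frac{\nu^2\theta^2}{N^2Vd^2}}_{\text{Mean bias}}+\underbrace{\frac{\alpha^2}{N^2md^2}}_{\text{MLP noise}}. \tag{2}
$$

For the adjusted loss, let

$$
\sigma^2=\frac{\theta^2+\beta^2/m}{N^2L^2d^2}. \tag{3}
$$

**Theorem 1.** *Fix $\delta>0$. Consider either model and either loss under the assumptions of Section 3.1. If*

$$
\frac1{VL^2}\ge(1+\delta)\sqrt{8\log V}\,\sigma,
$$

*then w.h.p. every input is classified correctly, that is, $\mathrm{Accuracy}=1$.*

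For $N\le VL$, the $\sigma$ in (2) is at most a constant times the bracket in (1). Theorem 1 thus recovers the earlier guarantee with an explicit logarithmic factor and a stronger conclusion. For the adjusted loss, it replaces all three terms in (1) by a single term of order $1/(NLd\sqrt{d\wedge m})$.

### 3.3 Matching Lower Bound

**Theorem 2.** *In the setting of Theorem 1, the following hold w.h.p.*

*(a) If $\frac1{VL^2}\le(1-\delta)\sqrt{8\log V}\,\sigma$, then $\mathrm{Accuracy}<1$.*

*(b) If $\frac1{VL^2}\le(1-\delta)\sqrt{2\log L}\,\sigma$, then $\mathrm{Accuracy}=o(1)$.*

*Both statements remain true if the trained readout is replaced by any function of the limiting attention output.*

Since $\log L\asymp\log V$, the threshold for $\mathrm{Accuracy}\to1$ is determined up to a constant factor. We do not determine the limiting accuracy between the two constants.

Theorem 2 also shows that (1) is necessary for the plain loss, up to logarithms, in the Attention-only model and whenever $\alpha\nu\ne0$. For $L\ge d$, the bracket in (1) is $O(\sigma)$. For $L<d$, its first two terms are polynomially smaller than $1/(VL^2)$ and its third is $O(\sigma)$.

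## 4 Implications

We call $N_\star$ the *threshold for exact recall* if, within the assumed range of $N$, exact recall holds w.h.p. for $N\ge(1+\delta)N_\star$ and fails w.h.p. for $N\le(1-\delta)N_\star$. Write $s_0=1/(VL^2)$.

### 4.1 Attention-only Model

**Corollary 1.** *The thresholds for exact recall are*

$$
N_\star^{\rm plain}=\sqrt{8\log V}\,\frac{\sqrt V\,L^2}{d^{3/2}},\qquad N_\star^{\rm adj}=\sqrt{8\log V}\,\frac{VL}{d^{3/2}}.
$$

*Proof.* We only need to discard the first term of (2), which equals $(N^2Ld^4)^{-1}+(NVL^2d^4)^{-1}$. The second summand is $o(s_0^2/\log V)$ by Assumptions 1 and 2. The first is at most $d^{-1/4}s_0^2$ if $L\le d^{5/4}$, and at most $d^{-1/4}$ times the mean bias term otherwise. ∎

The adjustment lowers the threshold by the factor $L/\sqrt V$. This factor is at least $V^{1/8-o(1)}$ whenever $N_\star^{\rm plain}\ge V$.

### 4.2 Attention-MLP Model

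**Corollary 2.** *For the adjusted loss,*

$$
N_\star^{\rm adj}=\sqrt{8\log V}\ \frac{VL}{d}\sqrt{\frac1d+\frac{1+\beta^2}{m}}.
$$

*If $\nu\ne0$ and $N\le\theta^{-1/3}N_\star^{\rm adj}$, the plain loss gives $\mathrm{Accuracy}=o(1)$ w.h.p.*

*Proof.* The formula follows from (3). For the plain loss and such $N$, the first term of (2) gives

$$\frac{\sigma^2}{s_0^2}\ge\frac{\nu^2N}{\theta V}\Big(\frac{VL\theta}{Nd}\Big)^3\ge \frac c{\sqrt{\log V}},$$

so Theorem 2(b) applies. ∎

The table lists the longest learnable context, up to factors $V^{o(1)}$, with $V^{1+o(1)}$ samples and parameters. The MLP rows assume $\phi_0=0$, $k_\star\ge2$ and $\nu\ne0$.

| Model | [VBSW26] (sufficient) | Plain loss (tight) | Adjusted loss (tight) |
|---|---|---|---|
| Attention-only | $V^{5/8}$ | $V^{5/8}$ | $V^{3/4}$ |
| MLP, $m=d^2$, $\phi(0)\ne0$ | $V^{1/3}$ | $V^{1/3}$ | $V^{1/2}$ |
| MLP, $m=d^2$, $\phi(0)=0$ | not covered | $V^{4/9}$ | $V^{1/2}$ |

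## 5 Proof Overview

After two steps, the query $W_{\rm KQ}z_{\rm EOS}$ points along a vector $q=st+\xi$ with $s\approx s_0$. Token $a$ receives the score $\langle z_a,q\rangle$, and the informative position receives the bonus $\langle t,q\rangle$.

**The source of the noise.** At initialization, the average residual is $\bar\rho=\hat\pi-\pi$. For the plain loss it has norm about $N^{-1/2}$. The mean bias and the MLP noise are quadratic in $\bar\rho$, and the gradient noise is linear in it. The adjusted loss makes $\bar\rho=0$, which leaves only smaller terms.

**The constants.** We split the token scores into two parts. The first is Gaussian, because the centered embeddings are independent of their mean and of $W$. The second is an average over the $d$ independent rows of $U$, to which a high-dimensional central limit theorem applies. The scores therefore behave like $V$ independent $\mathcal N(0,\sigma^2)$ variables. Exact recall needs the bonus to exceed their range, $2\sqrt{2\log V}\sigma$. On a typical input, the bonus competes with the maximum of $L$ of them, $\sqrt{2\log L}\sigma$.

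## 6 Conclusion

We located the threshold at which three gradient steps learn exact recall, and showed that its quadratic dependence on the context length is caused by fluctuations of the label counts. Logit adjustment makes the dependence linear. Our lower bounds concern these two training procedures. Whether longer training can close the remaining gap between $VL/d^{3/2}$ and $VL/d^2$ is open.

## A Preliminaries for the Appendix

We use five standard tools, (T1)–(T5), which are stated in Appendix D.

By symmetry, take $\ell=1$ and $\Pi=\mathrm{id}$, so that the label $y_i$ is the first token of $X_i$. Rescaling $\phi$ only rescales the learning rates, so take $\phi'(0)=1$. The assumptions give $m\ge V^\varepsilon$, $\ V^{-1/2}\le\theta\le V^{-c}$ and $V\le n\le\min\{N,VL\}$.

**Additional notation.** Let $\mathbb E_X$ average over a fresh sequence only. Define

$$
\bar z=\frac1V\sum_az_a,\qquad \tilde z_a=z_a-\bar z,\qquad \Sigma=\frac1V\sum_a\tilde z_a\tilde z_a^\top,
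$$

$$
h(X)=\frac1L\sum_lz_{x_l},\qquad \tilde h=h-\bar z,\qquad \Gamma(X)=\frac1L\sum_l\tilde z_{x_l}\tilde z_{x_l}^\top-\tilde h\tilde h^\top.
$$

Then $\bar\Gamma:=\mathbb E_X\Gamma=(1-1/L)\Sigma$. Put $\rho_i=e_{y_i}-\pi$ and

$$
S=\frac1m\sum_rw_rw_r^\top,\qquad \bar w=\frac1m\sum_rw_r,\qquad K(h,h')=\frac1m\sum_r\phi(w_r^\top h)\phi(w_r^\top h').
$$

For Attention-only, set $S=I$, $\bar w=0$ and $K(h,h')=h^\top h'$.

We use a moment version of the stochastic domination notation of [EKY13]. Write $A\prec\lambda$, or $A=O_\prec(\lambda)$, if for all $p,\epsilon>0$ we have $\mathbb E\|A/\lambda\|^p\le V^{\epsilon p}$ for large $V$, uniformly in all indices. Such bounds are preserved by sums, products, conditional expectations, and maxima over polynomially many indices. For example, (T4) and $\bar z\prec V^{-1/2}$ give

$$
\tfrac1VZZ^\top-\tfrac1dI\prec(Vd)^{-1/2},\qquad \Sigma-\tfrac1dI\prec(Vd)^{-1/2}. \tag{4}
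$$

**Scales.** Call a quantity *negligible* if it is $O_\prec(V^{-c}(s_0+\sigma))$ for some $c>0$. Define

$$
\mu_h=\frac1{\sqrt{nL}},\qquad \mu=\frac1{\sqrt{nLd}}+\sqrt{s_0},\qquad \sigma_0=\frac\theta{nLd},\qquad \epsilon_0=\theta\mu\sqrt{s_0}.
$$

We will use the following facts:

$$
\frac{\theta\mu}{\sqrt{nLd}}\le\sigma_0+\epsilon_0,\qquad \sigma_0\le C(s_0+\sigma),\qquad \epsilon_0\text{ is negligible}, \tag{5}
$$

$$
\sigma_0\text{ is negligible for the plain loss.} \tag{6}
$$

The first inequality is immediate. For the rest, write $\sigma_0=\theta/(NLd)+\theta s_0/d$. The first summand is at most $\sigma$ for the adjusted loss. For the plain loss with $\nu\ne0$, its cube is at most $\theta\sigma^2s_0/\nu^2$. For $\nu=0$, it is at most $V^{-\varepsilon}s_0$ by assumption. Finally, $\epsilon_0=\sqrt{\theta\sigma_0s_0}+\theta s_0$.

### A.1 Sums over labels

Let $\psi(X)$ be a vector-valued function that may depend on $Z$ and $W$, but not on $U$. Call it *centered* if $\mathbb E_X\psi=0$, and *symmetric* if it is invariant under permutations of the tokens. Define

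$$
R[\psi]=\frac1N\sum_ie_{y_i}\psi(X_i)^\top,\qquad \tau[\psi]=\frac1N\sum_i\rho_i\psi(X_i)^\top,\qquad [\psi,\psi']=\langle U\tau[\psi],U\tau[\psi']\rangle_F.
$$

Thus $\tau[1]=\bar\rho$. Row $b$ of $R[\psi]$ is $R_b[\psi]=\frac1N\sum_{i:y_i=b}\psi(X_i)$.

We estimate sums involving $R$ in the *Poisson model*, where the number of examples is Poisson with mean $N$ and the normalization $1/N$ is kept. The original model is obtained by conditioning on an event of probability at least $c/\sqrt N$. This multiplies $L^p$ norms by at most $(CN)^{1/(2p)}$. Since $p$ is arbitrary, every $\prec$ bound transfers to the original model.

In the Poisson model, the examples with different labels are independent, $N_b\prec N/V$, and, given $(Z,W)$,

$$
\mathbb E\,R[\psi]^\top R[\psi']=\frac1N\mathbb E_X[\psi\psi'^\top]+\frac1V\mathbb E_X\big[\mathbb E_X[\psi\mid x_1]\,\mathbb E_X[\psi'\mid x_1]^\top\big]. \tag{7}
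$$

If $\psi$ is centered and symmetric, the $L$ projections $\mathbb E_X[\psi\mid x_l]$ are orthogonal and have equal norms. Bessel's inequality gives

$$
\mathbb E_X\big\|\mathbb E_X[\psi\mid x_1]\big\|^2\le\tfrac1L\,\mathbb E_X\|\psi\|^2. \tag{8}
$$

**Lemma 1.** *If $\psi(X)\prec\lambda$, then the Frobenius norms of $R[\psi-\mathbb E_X\psi]$, $\tau[\psi]$ and $U\tau[\psi]$ are $O_\prec(\lambda/\sqrt V)$. If $\psi$ is symmetric, they are $O_\prec(\lambda/\sqrt n)$.*

*Proof.* Put $\psi^\circ=\psi-\mathbb E_X\psi$, and condition on $Z$, $W$ and the number of examples. By (T1), $R[\psi^\circ]$ is within $O_\prec(\lambda/\sqrt N)$ of its mean. The squared Frobenius norm of that mean is $O_\prec(V^{-1}\mathbb E_X\|\mathbb E_X[\psi^\circ\mid x_1]\|^2)$. Jensen's inequality, or (8) in the symmetric case, proves the claim for $R$. Next,

$$\tau[\psi]=(I-\pi\mathbb 1^\top)R[\psi^\circ]+\bar\rho\,(\mathbb E_X\psi)^\top,$$

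where $\|\pi\|\prec V^{-1/2}$ and $\|\bar\rho\|\prec N^{-1/2}$. The claim for $U\tau[\psi]$ follows from (T2). ∎

**Lemma 2.** *Let $\psi,\psi'$ be centered, with $\|R[\psi]\|_F\prec\lambda$ and $\|R[\psi']\|_F\prec\lambda'$ in the Poisson model.*

*(i) The difference $\tau[\psi]^\top\tau[\psi']-R[\psi]^\top R[\psi']$ is a sum of three rank-one matrices of norm $O_\prec(\lambda\lambda'/V)$.*

*(ii) For the plain loss and scalar $\psi$,*

$$\langle\tau[\psi],\bar\rho\rangle\prec\frac\lambda{\sqrt{NV}},\qquad [\psi,1]\prec\frac\lambda{\sqrt{Nd}}.$$

*Moreover, $\|\bar\rho\|^2$ and $[1,1]$ are both $(1+O_\prec(d^{-1/2}))/N$.*

*Proof.* Given $(Z,W)$, a sum $\sum_b\varphi(N_b)R_b[\psi]$ has independent terms. Their means are a common multiple of $\mathbb E_X[\psi\mid x_1=b]$, so they add up to zero. By (T1), if $\varphi(N_b)\prec\lambda''$, the sum is $O_\prec(\lambda\lambda'')$. In particular,

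$$\hat\psi:=R[\psi]^\top\mathbb 1\prec\lambda,\qquad R[\psi]^\top\pi\prec\lambda/V.$$

Expanding $\tau[\psi]=R[\psi]-\pi\hat\psi^\top$ proves (i).

For (ii), note that $\pi\perp\bar\rho$, and take $\varphi(N_b)=N_b/N-1/V\prec(NV)^{-1/2}$. The sum $\sum_b\varphi(N_b)^2$ has mean $1/N$ and, by (T1), fluctuation $O_\prec(1/(N\sqrt V))$. The statements about $[\psi,1]$ and $[1,1]$ now follow from (T2). ∎

### A.2 The functions in the gradient

From now on, $v$ is one of the vectors $z_a$ or $z_a\pm z_{a'}$. Define the centered functions

$$f_0=(z_{x_1}-h)/L,\qquad f_v=(\Gamma-\bar\Gamma)v.$$

Only the second is symmetric. Set

$$
(\lambda_f,\mu_f)=\begin{cases}(1/L,\ \sqrt{s_0}),&f=f_0,\\ (1/L+1/\sqrt{Ld},\ \mu),&f=f_v.\end{cases}
$$

In both cases, Lemma 1 turns a pointwise bound $\lambda_f$ into a Frobenius bound $\mu_f$.

**Lemma 3.** *For $f\in\{f_0,f_v\}$,*

$$
h,\tilde h\prec L^{-1/2},\qquad f\prec\lambda_f,\qquad f^\top S\tilde h,\ f^\top S\bar z\prec\lambda_f\Big(\frac\theta{\sqrt L}+\frac1L\Big),
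$$

$$
R_b[\tilde h]\prec\frac{\mu_h}{\sqrt V},\qquad R_b[f]\prec\frac{\mu_f}{\sqrt V},\qquad R_b[f]^\top SR_b[\tilde h]\prec\frac{\mu_f(\theta\mu_h+\sqrt{s_0})}V.
$$

*Proof.* For a symmetric matrix $\Omega$, let $|\Omega|_\infty$ be its largest absolute row sum, and put

$$|\Omega|_*=|\Omega|_\infty+(\|\Omega\|_F+|\mathrm{tr}\,\Omega|)/\sqrt d.$$

Let $\omega,\omega',\Omega$ be independent of $(Z,W)$. Suppose that either $A=Z\omega'$ and $\lambda=\|\omega'\|_1$, or $A=Z\Omega Z^\top v$ and $\lambda=|\Omega|_*$. By (T2) and Lemma 5 in Appendix D,

$$
A\prec\lambda,\qquad Z\omega\prec\|\omega\|,\qquad A^\top SZ\omega\prec\lambda(\theta\|\omega\|+\|\omega\|_\infty). \tag{9}
$$

Let $p=\frac1L\sum_le_{x_l}$ and $\tilde p=p-\mathbb 1/V$. Then $\tilde h=Z\tilde p$, $f_0=Z\omega'$ and $f_v=Z\Omega Z^\top v$, where

$$\omega'=(e_{x_1}-p)/L,\qquad \Omega=\mathrm{diag}(\tilde p)-(pp^\top-\mathbb E_Xpp^\top).$$

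Since $L\le V$, we have $\|p\|_\infty\prec1/L$, and hence $\|p\|^2\prec1/L$. It follows that

$$
\|\tilde p\|_\infty,\quad\|\omega'\|_1,\quad|\Omega|_\infty,\quad|\mathrm{tr}\,\Omega|,\quad\|\Omega-\mathrm{diag}(\tilde p)\|_F\quad\prec\quad 1/L. \tag{10}
$$

Applying (9) with $\omega=\tilde p$ and with $\omega=\mathbb 1/V$ proves the first line of the lemma.

Now sum $\tilde p$, $\omega'$ and $\Omega$ over the examples with label $b$, and divide by $N$. By the triangle inequality, the five quantities in (10) become $O_\prec(1/(VL))$, and $1/(VL)=\sqrt{s_0/V}$. Applying (T1) to the $N_b(L-1)$ uninformative tokens gives

$$R_b[\tilde p]\prec\frac1{VL}+\frac1{\sqrt{NVL}}\le\frac{2\mu_h}{\sqrt V}.$$

The summed matrix therefore has $|\cdot|_*\prec\mu/\sqrt V$, and (9) proves the second line. ∎

**Lemma 4.**

*(i) Both $R[\tilde h]^\top R[\tilde h]$ and $\tau[\tilde h]^\top\tau[\tilde h]$ equal $(I+O_\prec(\sqrt{d/V}))/(nLd)$.*

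*(ii) Let $T_f=\tau[f]S\tau[\tilde h]^\top$. Then $\mathrm{tr}\,T_{f_0}-s_0$ and $\mathrm{tr}\,T_{f_v}$ are negligible. So is $\frac1N\mathbb E_X[f^\top S\tilde h]$ for both choices of $f$.*

*(iii) If $N\le VL/d$, then*

$$\|\tau[f_v]\|_F^2=\frac{\|v\|^2+O_\prec(V^{-c})}{NLd},\qquad \|\tau[\tilde h]^\top\tau[f_v]\|_F\prec\frac1{NL\sqrt{Vd}}.$$

*Proof.* (i) We have $\mathbb E_X\tilde h\tilde h^\top=\Sigma/L$ and $\mathbb E_X[\tilde h\mid x_1=b]=\tilde z_b/L$. By (7), the mean of $R[\tilde h]^\top R[\tilde h]$ is $\Sigma/(nL)$. Apply (T4) with the row bound of Lemma 3, and then (4) and Lemma 2(i).

(ii) Let $\Theta=\frac1V\sum_b(v^\top\tilde z_b)\tilde z_b\tilde z_b^\top$. Exchangeability of the tokens gives $\mathbb E_Xf_0\tilde h^\top=0$. Direct expansion gives

$$
\mathbb E_Xf_v\tilde h^\top=\tfrac{L-1}{L^2}\Theta,\qquad \mathbb E_X[f_0\mid x_1=b]=\tfrac{L-1}{L^2}\tilde z_b,\qquad \mathbb E_X[f_v\mid x_1=b]=\tfrac{L-1}{L^2}(\tilde z_b\tilde z_b^\top-\Sigma)v.
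$$

Hence, by (7),

$$
\mathbb E\,R[f_0]^\top R[\tilde h]=s_0\bar\Gamma,\qquad \mathbb E\,R[f_v]^\top R[\tilde h]=\frac{L-1}{nL^2}\Theta. \tag{11}
$$

We claim that

$$
\|\Theta\|_F\prec\frac1{\sqrt{Vd}},\qquad \mathrm{tr}\,\Theta=\frac1V\sum_b(v^\top\tilde z_b)(\|\tilde z_b\|^2-1)\prec\frac1{d\sqrt V}. \tag{12}
$$

By linearity, take $v=z_a$. We have $\bar z\prec V^{-1/2}$, $\ z_b^\top\bar z\prec(Vd)^{-1/2}$, $\ \|z_b\|^2-1\prec d^{-1/2}$ and $\frac1V\sum_b|v^\top z_b|\prec d^{-1/2}$. So replacing $\tilde z_b$ by $z_b$ changes each of the two sums by at most its claimed bound. After this replacement, the terms with $b\ne a$ are independent given $z_a$, and have mean zero because they are odd in $z_b$. They are bounded by (T1), and the term $b=a$ is smaller. This proves (12).

By (T2), (4) and (12), we have $\mathrm{tr}(S\bar\Gamma)=1+O_\prec(V^{-c})$ and $\mathrm{tr}(S\Theta)/(nL)\prec\sigma_0\sqrt{d/V}$. This proves the last assertion of (ii), and shows that the means in (11) contribute as claimed.

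By (T1) and Lemma 3, the fluctuation of $\sum_bR_b[f]^\top SR_b[\tilde h]$ is dominated by

$$\frac{\mu(\theta\mu_h+\sqrt{s_0})}{\sqrt V}\le\sqrt{d/V}\,(\sigma_0+\epsilon_0)+\epsilon_0,$$

which is negligible. Passing from $R$ to $\tau$ costs $O_\prec(\mu\mu_h/V)$ by Lemma 2(i) and (T2), which is smaller still.

(iii) Here $L\ge d$, $\ n=N(1+O(1/d))$ and $\mu\le C(NLd)^{-1/2}$. Write

$$f_v=\frac1L\sum_l(\tilde z_{x_l}\tilde z_{x_l}^\top-\Sigma)v-(\tilde h\tilde h^\top-\Sigma/L)v.$$

The second term is $O_\prec(1/(L\sqrt d))$, because $\tilde h^\top v\prec1/L+1/\sqrt{Ld}$ by (T2). The first has second moment

$$\frac1L\Big(\frac1V\sum_b\|\tilde z_b\|^2(\tilde z_b^\top v)^2-\|\Sigma v\|^2\Big)=\frac{\|v\|^2+O_\prec(V^{-c})}{Ld}.$$

By (7) and (8), $\|R[f_v]\|_F^2$ has mean $(1+O(1/d))\,\mathbb E_X\|f_v\|^2/N$. By (T1), its fluctuation is $O_\prec(\mu^2/\sqrt V)$. Likewise, $R[f_v]^\top R[\tilde h]$ is within $O_\prec(\mu\mu_h/\sqrt V)$ of its mean in Frobenius norm, and that mean is bounded by (11) and (12). Lemma 2(i) transfers both estimates to $\tau$. ∎

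## B Proof of Theorems 1 and 2

### B.1 Attention scores and their asymptotic law

Let $\Phi(h)=h$ or $\Phi(h)=\phi(Wh)$, according to the model, and write $h_i=h(X_i)$. The first step gives $\mathbf V^{(1)}=\frac\eta N\sum_jU\rho_j\Phi(h_j)^\top$.

At $W_{\rm KQ}=0$, the transposed Jacobian of the attention output with respect to the query is $\Gamma+tf_0^\top$. By the chain rule, $W^{(1)}_{\rm KQ}z_{\rm EOS}$ is a fixed positive multiple of $\gamma\eta\,q_\eta$, where $q_\eta$ is analytic in $\eta$ and does not depend on $\gamma$. Its value at $\eta=0$ is

$$
q=st+\xi,\qquad s=\mathcal B[f_0],\qquad \langle v,\xi\rangle=\mathcal B[f_v]+\mathcal B[\bar\Gamma v], \tag{13}
$$

where

$$\mathcal B[f]=\frac1{N^2}\sum_{i,j}\langle U\rho_i,U\rho_j\rangle\,f(X_i)^\top\nabla_1K(h_i,h_j).$$

Neither $s$ nor $\xi$ depends on $t$.

**Theorem 3.** *On a possibly enlarged probability space, there is a random vector $Y\in\mathbb R^V$ with the following properties.*

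*(i) $\max_a|\langle z_a,q\rangle-\sigma Y_a|$ is negligible.*

*(ii) $\langle t,q\rangle=(1+o_{\mathbb P}(1))s_0+O_{\mathbb P}(\sigma)$.*

*(iii) For $g\sim\mathcal N(0,I_V)$, we have $\mathbb P(Y\in A)-\mathbb P(g\in A)\to0$ uniformly over hyperrectangles $A$.*

The proof is in Appendix C.

**The limiting network.** By analyticity, the ranking of the $2V$ keys $z_a$ and $z_a+t$ under $q_\eta$ is the same for all small $\eta>0$. It respects every strict inequality that holds for $q$. As $\gamma\to\infty$, the attention output tends to the average $h^*(X)$ of the embeddings at the top-ranked positions. The limiting logits are then a positive multiple of

$$
U^\top U\kappa(X),\qquad \kappa(X)=\frac1N\sum_i\rho_i\,K\big(h^*(X_i),h^*(X)\big). \tag{14}
$$

For the plain loss, w.h.p. these logits have no ties. To see this, fix data with $\bar\rho\ne0$, which holds w.h.p. by Lemma 2. For each of the finitely many rankings and inputs, $\kappa$ is an analytic function of $(Z,W)$. It equals $K(z,z)\bar\rho$ when all columns of $Z$ equal $z$, so it is almost surely nonzero. Each difference of two logits is then a nonzero polynomial in $U$, and so is almost surely nonzero.

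### B.2 The third gradient step

**Proposition 1.** *Let $\kappa_a=\frac1N\sum_i\rho_iK(z_{y_i},z_a)$. W.h.p., for every $a$, the unique largest coordinate of $U^\top U\kappa_a$ is coordinate $a$.*

*Proof.* Here $\tilde O$ hides powers of $\log V$ that do not depend on $C_0$. We apply (T1) and (T2) with moments of order $\log V$, so all bounds hold simultaneously w.h.p. In particular, the entries of $Z^\top Z-I$ are $\tilde O(d^{-1/2})$. Chernoff's bound and the coupon collector estimate give

$$c/(V\log V)\le\hat\pi_a\le C/V.$$

Let $\phi_*=\phi-\phi_0$, and write $K(z_b,z_a)=M_a+K'_{ba}$ with

$$M_a=\frac{\phi_0}m\sum_r\phi(w_r^\top z_a),\qquad K'_{ba}=\frac1m\sum_r\phi_*(w_r^\top z_b)\phi(w_r^\top z_a).$$

Let $\Psi(\Lambda)=\mathbb E\phi_*(g_1)\phi_*(g_2)$ for $(g_1,g_2)\sim\mathcal N(0,\Lambda)$. Gaussian integration by parts gives, for standard normal $g$,

$$\partial_{11}^i\partial_{22}^j\partial_{12}^l\Psi(I)=2^{-i-j}\,\mathbb E\phi_*^{(2i+l)}(g)\ \mathbb E\phi_*^{(2j+l)}(g).$$

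This vanishes if $i+j+l<k_\star$, so $\Psi(\Lambda)=O(\|\Lambda-I\|^{k_\star})$ near $I$. In the same way, $\mathbb E\phi_*(\sqrt\lambda g)=O(|\lambda-1|^{\lceil k_\star/2\rceil})$. Applying (T1) over the neurons, we obtain $M_a=\phi_0^2+o(1)$ and

$$c\le K'_{aa}\le C,\qquad K'_{ba}=\tilde O(\bar K)\quad(b\ne a),\qquad \bar K:=m^{-1/2}+d^{-k/2}.$$

These bounds also hold for Attention-only, with $M_a=0$ and $K'=Z^\top Z$.

Now $\kappa_a=M_a\bar\rho+\kappa'_a$, where $\kappa_a'=(I-\pi\mathbb 1^\top)\mathrm{diag}(\hat\pi)K'e_a$. Every entry of $\kappa'_a-\hat\pi_aK'_{aa}e_a$ is $\tilde O((\bar K+1/V)/V)$. By (T2),

$$
\langle u_b,U\kappa'_a\rangle=\hat\pi_aK'_{aa}\mathbb 1_{b=a}+\frac1V\,\tilde O\big(d^{-1/2}+\bar K\sqrt{V/d}\big). \tag{15}
$$

The error is $o(1/(V\log V))$ by the capacity assumptions.

The remaining term $M_a\langle u_b,U\bar\rho\rangle$ vanishes if $\phi_0=0$ or if the loss is adjusted. Otherwise it is $\tilde O((Nd)^{-1/2})$ by (T2), which is again $o(1/(V\log V))$. ∎

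**Remark 1.** Suppose that $\phi_0\ne0$, the loss is plain, and $Nd\le V^{2-\delta}$, while the other assumptions hold. Then the accuracy is at most $1/2+o(1)$ even with perfect attention.

Indeed, by (15) the logits are $M_a\langle u_b,U\bar\rho\rangle+O(1/V)$. Since $d=o(V)$, the empirical law of the $u_b$ approaches the Gaussian law uniformly over half-spaces. Hence a fraction $1/2-o(1)$ of the labels have $\langle u_b,U\bar\rho\rangle\le0$, while some label has $\langle u_b,U\bar\rho\rangle\ge\|U\bar\rho\|/\sqrt d\gg1/V$. The former labels are never predicted.

### B.3 Completing the proofs

By Theorem 3(iii), for any deterministic sets $J\subseteq[V]$ with $|J|\to\infty$,

$$
\max_{a\in J}(\pm Y_a)=(1+o_{\mathbb P}(1))\sqrt{2\log|J|}. \tag{16}
$$

*Proof of Theorem 1.* By Theorem 3 and (16), w.h.p.

$$\max_{a,b}\langle z_b-z_a,q\rangle\le(1+o(1))\sqrt{8\log V}\,\sigma+o(s_0)<\langle t,q\rangle.$$

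Thus $h^*(X)=z_{x_1}$ for every sequence, including the training sequences. Then $\kappa(X)=\kappa_{x_1}$ in (14), and Proposition 1 applies. ∎

*Proof of Theorem 2.* (a) Split the vocabulary into two halves, and let $a$ and $a'$ minimize $Y$ in each half. Let $b$ maximize $Y$. By Theorem 3 and (16), w.h.p. both $\langle z_b-z_a,q\rangle$ and $\langle z_b-z_{a'},q\rangle$ exceed $\langle t,q\rangle$. The inputs $(a,b,\dots,b)$ and $(a',b,\dots,b)$ then have the same attention output $z_b$ but different labels.

(b) A test sequence is independent of $Y$. Since $L\le V$, w.h.p. it contains at least $L/4$ distinct uninformative tokens. Condition on the sequence, and use (16) and $Y_{x_1}=O_{\mathbb P}(1)$. With probability $1-o(1)$, some uninformative position has a strictly higher score than position 1.

On that event, $h^*(X)$ equals a function of $x_2,\dots,x_L$ and the trained network. A prediction based on that function equals $x_1$ with probability $1/V$. This bound holds for every readout, so Markov's inequality completes the proof. ∎

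## C Proof of Theorem 3

### C.1 Expansion of the activation

Let $f$ be $f_0$, $f_v$, or the constant function $\bar\Gamma v$. In the last case set $\lambda_f=1/d$ and $\mu_f=1/(d\sqrt n)$.

Write $\phi'=\sum_{i=0}^3A_i$ and $\phi=\sum_{j=0}^3B_j$. The terms with index at most 2 are the Taylor monomials at zero, and $A_3,B_3$ are the remainders. Then

$$\mathcal B[f]=\sum_{i,j=0}^3\frac1m\sum_r\big[(f^\top w_r)A_i(w_r^\top h),\ B_j(w_r^\top h)\big].$$

We have $f^\top w_r\prec\lambda_f$ and $w_r^\top h\prec L^{-1/2}$. By Lemma 1 and Cauchy–Schwarz, each bracket is $O_\prec(\mu_fn^{-1/2}L^{-(i+j)/2})$.

If $i+j=2$, the bracket is a homogeneous cubic polynomial in $w_r$. Given $Z$, $U$ and the data, these brackets are independent over $r$ and have mean zero. By (T1), their average gains a factor $m^{-1/2}$.

The terms with $i+j\le1$ add up to the kernel $f^\top(\alpha\bar w+Sh'+\alpha\beta Sh)$. Substituting $h=\bar z+\tilde h$, we obtain

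$$
\mathcal B[f]=[f,S\tilde h]+[F_f,1]+\mathcal B_2[f]+\mathcal B_3[f],\qquad F_f=f^\top(\alpha\bar w+\nu S\bar z+\alpha\beta S\tilde h). \tag{17}
$$

Here $\mathcal B_2$ collects the terms with $i+j=2$ and $\mathcal B_3$ those with $i+j\ge3$, so that

$$\mathcal B_2[f]\prec\frac{\mu_f}{L\sqrt{nm}},\qquad \mathcal B_3[f]\prec\frac{\mu_f}{L^{3/2}\sqrt n}.$$

For Attention-only, (17) holds with $\mathcal B_2=\mathcal B_3=0$.

Since $1/(L\sqrt n)\le\sqrt{s_0}$, the remainders satisfy the following bounds.

- For $f\in\{f_0,f_v\}$, we have $\mathcal B_2\prec\epsilon_0$ and $\mathcal B_3\prec s_0(d^{-1/2}+L^{-1/2})$.
- For $f=\bar\Gamma v$, we have $\mathcal B_2\prec\sigma_0$ and $\mathcal B_3\prec\epsilon_0$.

By (5) and (6), all remainders are negligible except possibly $\mathcal B_2[\bar\Gamma v]$ for the adjusted loss.

### C.2 The signal and the centered terms

Let $f\in\{f_0,f_v\}$. We first show that $[F_f,1]$ is negligible. It is zero for the adjusted loss. For the plain loss, Lemmas 1–3 give

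$$[F_f,1]=\alpha\beta\,\mathbb E_X[f^\top S\tilde h]\,[1,1]+O_\prec\Big(\frac\mu{\sqrt{Nd}}\Big(\frac{|\alpha|}{\sqrt m}+\frac\theta{\sqrt L}+\frac1L\Big)\Big).$$

The first term is negligible by Lemma 4(ii). The last two error terms are at most $\sigma_0+\epsilon_0$ and $\epsilon_0$, respectively. For the other error term, use $\mu\le(NLd)^{-1/2}+2\sqrt{s_0}$ and $|\alpha|/(Nd\sqrt m)\le\sigma$ to get

$$\frac{|\alpha|\mu}{\sqrt{Ndm}}\le\frac\sigma{\sqrt L}+Cm^{-1/4}\sqrt{s_0\sigma}.$$

All three are negligible.

Next, $[f,S\tilde h]=\mathrm{tr}(UT_fU^\top)$. By (T2), (T3) and Lemma 4(i),

$$
[f,S\tilde h]-\mathrm{tr}\,T_f\prec\frac{\|\tau[f]S\|_F\,\|\tau[\tilde h]\|}{\sqrt d}\prec\frac{\theta\mu_f}{\sqrt{nLd}}. \tag{18}
$$

This is at most $\epsilon_0$ for $f_0$, and at most $\sigma_0+\epsilon_0$ for $f_v$. Write $\mathcal Q(T)=\mathrm{tr}(UTU^\top)-\mathrm{tr}\,T$. Lemma 4(ii) now gives

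$$
s=s_0+\text{negligible},\qquad \mathcal B[f_v]=\mathcal Q(T_{f_v})+\text{negligible}. \tag{19}
$$

If the loss is adjusted and $N>VL/d$, then $\sigma_0\le2\theta s_0$ and $\sigma\le C\sigma_0$. In that case $\sigma$ and all $\langle z_a,\xi\rangle$ are negligible, and we take $Y$ to be an independent standard Gaussian vector.

In all other cases, we will prove a decomposition

$$
\langle z_a,\xi\rangle=\langle z_a,\zeta\rangle+\mathcal Q(H_{z_a})+\text{negligible}. \tag{20}
$$

Here $\zeta$ depends only on $(\bar z,W)$, while $H_v$ is linear in $v$ and does not depend on $U$. Moreover, for deterministic $\sigma_1,\sigma_2$ with $\sigma_1^2+\sigma_2^2=\sigma^2$,

$$
\frac{\|\zeta\|^2}d=\sigma_1^2\big(1+O_\prec(V^{-c})\big),\qquad \mathrm{Var}_U\,\mathcal Q(H_v)=\sigma_2^2\big(\|v\|^2+O_\prec(V^{-c})\big). \tag{21}
$$

### C.3 Token scores for the plain loss

By (6), (18) and (19), $\mathcal B[f_v]$ is negligible. Let $\chi_v=\tau[\tilde h]S\bar\Gamma v$. By (17),

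$$\mathcal B[\bar\Gamma v]=[1,1]\,v^\top\bar\Gamma(\alpha\bar w+\nu S\bar z)+\nu\langle U\bar\rho,U\chi_v\rangle+\text{negligible}.$$

Set

$$\zeta=\frac{\alpha\bar w+\nu S\bar z}{Nd},\qquad H_v=\nu\bar\rho\chi_v^\top,\qquad \sigma_1^2=\frac{\alpha^2/m+\nu^2\theta^2/V}{N^2d^2},\qquad \sigma_2^2=\frac{\nu^2\theta^2}{NnLd^3}.$$

**Mean bias and MLP noise.** The Gaussian vector $\bar z$ is independent of $(\tilde z_a)_a$. So, for any matrix $E$ determined by $(\tilde z_a)_a$, writing $z_a=\tilde z_a+\bar z$ and using (T2) gives

$$z_a^\top E\bar w\prec\|E\|/\sqrt m,\qquad z_a^\top ES\bar z\prec\theta\|E\|/\sqrt V.$$

Take $E=\bar\Gamma-I/d$ and $E=I/d$, and use (4) and Lemma 2(ii). This shows that the first term of $\mathcal B[\bar\Gamma z_a]$ is $\langle z_a,\zeta\rangle+O_\prec(V^{-c}\sigma_1)$.

Up to factors $1+O_\prec(\theta)$, we have $\|\bar w\|^2=d/m$ and, by (T3), $\|S\bar z\|^2=d\theta^2/V$. Conditioning on $W$ bounds the cross term:

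$$\bar w^\top S\bar z\prec\frac{\|S\|\,\|\bar w\|}{\sqrt{Vd}}\prec\theta\sqrt{d/m}\,\sqrt{d\theta^2/V}.$$

This proves the first half of (21).

**Gradient noise.** Lemma 4(i), (T3) and (4) give

$$\|\chi_v\|^2=\frac{\theta^2(\|v\|^2+O_\prec(V^{-c}))}{nLd^2},$$

and the same holds with $R[\tilde h]$ in place of $\tau[\tilde h]$. Lemma 2(ii) then gives $\mathrm{tr}\,H_v\prec\sigma_2\sqrt{d/V}$, which proves (20). Finally, by (T2),

$$\mathrm{Var}_U\,\mathcal Q(H_v)=\frac{\nu^2\|\bar\rho\|^2\|\chi_v\|^2+(\mathrm{tr}\,H_v)^2}d.$$

This proves the second half of (21).

### C.4 Token scores for the adjusted loss

Assume $N\le VL/d$, so that $n=N(1+O(1/d))$. Set

$$\zeta=\frac{\beta\bar w}{NLd},\qquad H_v=T_{f_v},\qquad \sigma_1=\frac{|\beta|}{NLd\sqrt m},\qquad \sigma_2=\frac\theta{NLd}.$$

Since $\tau[1]=0$, every bracket with a constant argument vanishes. In particular, the first two terms of (17) vanish for $f=\bar\Gamma v$. Only the term $i=j=1$ survives in $\mathcal B_2$:

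$$\mathcal B_2[\bar\Gamma v]=\frac\beta m\sum_r(v^\top\bar\Gamma w_r)\,\|U\tau[\tilde h]w_r\|^2.$$

By Lemma 4(i) and (T2), $\|U\tau[\tilde h]w_r\|^2=(1+O_\prec(V^{-c}))/(NL)$. Replace this norm by $1/(NL)$. The error in each summand is odd in $w_r$, so by (T1) the total error is $O_\prec(V^{-c}\sigma_1)$. Replacing $\bar\Gamma$ by $I/d$ costs the same amount. Together with (19), this proves (20). The first half of (21) follows from $\bar w\sim\mathcal N(0,I/m)$.

For the second half, (T3) and Lemma 4(i), (iii) give

$$\|H_v\|_F^2=\frac{d\theta^2(\|v\|^2+O_\prec(V^{-c}))}{(NLd)^2},\qquad |\mathrm{tr}(H_v^2)|\le\|\tau[\tilde h]^\top\tau[f_v]S\|_F^2\prec\frac dV\cdot\frac{d\theta^2}{(NLd)^2}.$$

The variance formula in (T2) completes the proof of (21).

### C.5 Gaussian approximation

Let $g_0$ be an independent standard normal variable, and define

$$g_a=\sqrt d\,\langle\tilde z_a,\zeta\rangle/\|\zeta\|+g_0/\sqrt V.$$

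If $\sigma_1=0$, use any fixed unit vector in place of $\zeta/\|\zeta\|$. Since $\zeta$ is independent of the centered embeddings, the first terms form a Gaussian vector with covariance $I-\mathbb 1\mathbb 1^\top/V$. Hence $g\sim\mathcal N(0,I_V)$. By (21) and $\bar z\prec V^{-1/2}$,

$$\langle z_a,\zeta\rangle=\sigma_1g_a+O_\prec(V^{-c}\sigma_1).$$

Define $Y_a=(\sigma_1g_a+\mathcal Q(H_{z_a}))/\sigma$. Part (i) of Theorem 3 follows from (13), (19), (20) and $\langle z_a,t\rangle\prec d^{-1/2}$.

For (iii), we may assume $\sigma_2>0$. Condition on everything except $U$, which fixes $g$. The vector $(\mathcal Q(H_{z_a})/\sigma_2)_a$ is $d^{-1/2}$ times a sum of $d$ i.i.d. centered vectors, one for each row of $U$. By (21) and polarization, w.h.p. its covariance is entrywise within $V^{-c}$ of the identity. By (T2), the coordinates of the summands have bounded sub-exponential norms.

By (T5), this vector can be replaced by an independent standard Gaussian vector $g'$, with error $o(1)$ uniformly over hyperrectangles. Shifts of hyperrectangles are hyperrectangles, and $(\sigma_1g+\sigma_2g')/\sigma$ is standard Gaussian. This proves (iii).

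For (ii), the variance estimate and Markov's inequality give $\frac1V\sum_aY_a^2=O_{\mathbb P}(1)$. By (4), w.h.p.

$$\frac{\|\xi\|^2}d\le\frac2V\sum_a\langle z_a,\xi\rangle^2=O_{\mathbb P}(\sigma^2)+o_{\mathbb P}(s_0^2).$$

Since $t$ is independent of $(s,\xi)$, we have $\langle t,q\rangle=s\|t\|^2+O_{\mathbb P}(\|\xi\|/\sqrt d)$, and (19) gives (ii).

The arguments for (i) and (ii) also apply to the case set aside in Section C.2, where (iii) holds by construction. ∎

## D Auxiliary Statements

Throughout this section, $p\ge2$.

**(T1) Marcinkiewicz–Zygmund inequality.** For independent random vectors $A_j$ in a Euclidean space,

$$\Big\|\sum_j(A_j-\mathbb EA_j)\Big\|_{L^p}\le C\sqrt p\,\Big\|\Big(\sum_j\|A_j\|^2\Big)^{1/2}\Big\|_{L^p}.$$

**(T2) Gaussian quadratic forms.** For a standard Gaussian vector $g$ and a fixed matrix $T$, the variable $g^\top Tg-\mathrm{tr}\,T$ has variance $\|T\|_F^2+\mathrm{tr}(T^2)$. Its $L^p$ norm is at most $Cp$ times its standard deviation. Consequently,

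$$\mathrm{Var}_U\,\mathcal Q(T)=\frac{\|T\|_F^2+\mathrm{tr}(T^2)}d,\qquad \mathcal Q(T)\prec\frac{\|T\|_F}{\sqrt d},$$

and the same holds with $Z$ in place of $U$. For $A$ independent of $W$, we also have $\mathrm{tr}(SA)-\mathrm{tr}\,A\prec\|A\|_F/\sqrt m$.

**(T3) Wishart matrices.** We have $\|S\|\prec1+d/m=d\theta^2$. For $A$ independent of $W$,

$$\|AS\|_F^2=d\theta^2\|A\|_F^2\,(1+O_\prec(\theta)).$$

Indeed, for a unit vector $x$, the variable $m^2\|Sx\|^2$ has the law of $Q(Q+Q')$, where $Q$ and $Q'$ are independent chi-squared variables with $m$ and $d-1$ degrees of freedom.

**(T4) Rudelson's inequality** ([Rud99], in its usual moment form). Let $A_b\in\mathbb R^d$ be independent. Put $M=\sum_b\mathbb EA_bA_b^\top$ and $\lambda=(p+\log d)\big\|\max_b\|A_b\|^2\big\|_{L^p}$. Then $\|\sum_bA_bA_b^\top-M\|$ has $L^p$ norm at most $C(\sqrt{\lambda\|M\|}+\lambda)$.

**(T5) High-dimensional central limit theorem.** Let $A_1,\dots,A_d\in\mathbb R^V$ be i.i.d. and centered, with coordinates of sub-exponential norm at most $B$. Suppose their covariance is entrywise within $\Delta\le1/2$ of $I$. Then, for $g\sim\mathcal N(0,I_V)$ and every hyperrectangle $A$,

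$$\Big|\mathbb P\Big(\frac1{\sqrt d}\sum_jA_j\in A\Big)-\mathbb P(g\in A)\Big|\le C_B\Big[\Big(\frac{\log^7(Vd)}d\Big)^{1/6}+\Delta^{1/3}\log^{2/3}V\Big].$$

This combines Proposition 2.1 of [CCK17] with the Gaussian comparison bound in Theorem 4.1 and Remark 4.1 there.

**Lemma 5.** *Let a symmetric matrix $\Omega$ and a vector $\omega$ be independent of $Z$, and let $|\Omega|_*$ be as in the proof of Lemma 3. Then*

$$z_a^\top Z\Omega Z^\top Z\omega\prec|\Omega|_*\Big(\frac{\|\omega\|}{\sqrt d}+\|\omega\|_\infty\Big),\qquad Z\Omega Z^\top z_a\prec|\Omega|_*.$$

*Proof.* Assume $\|\omega\|=1$, and let $P$ project onto $\mathrm{span}(e_a,\omega)$. The matrices $ZP$ and $Z(I-P)$ are independent, and $PZ^\top ZP-P\prec d^{-1/2}$. Hence

$$Z^\top z_a=e_a+\delta_1+g_1,\qquad Z^\top Z\omega=\omega+\delta_2+g_2,$$

where $\delta_1,\delta_2\prec d^{-1/2}$ are determined by $ZP$. Given $ZP$, the pair $(g_1,g_2)$ is centered Gaussian with covariance blocks $\Lambda_{ij}(I-P)/d$, where $\Lambda\prec1$ is the Gram matrix of $(z_a,Z\omega)$.

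Expand $(e_a+\delta_1+g_1)^\top\Omega(\omega+\delta_2+g_2)$, and recall that $\|\Omega\|\le|\Omega|_\infty$. The term $e_a^\top\Omega\omega$ is at most $|\Omega|_\infty\|\omega\|_\infty$ in absolute value. The term $g_1^\top\Omega g_2$ is $O_\prec((|\mathrm{tr}\,\Omega|+\|\Omega\|_F)/d)$ by (T2). All other terms are $O_\prec(\|\Omega\|/\sqrt d)$. This proves the first bound.

Taking $\omega=e_a$ bounds the component of $Z\Omega Z^\top z_a$ along $z_a$. Given $z_a$ and $Z^\top z_a$, the orthogonal component is centered Gaussian, with mean squared norm at most $\|\Omega Z^\top z_a\|^2$. The decomposition above gives $\Omega Z^\top z_a\prec\|\Omega\|+\|\Omega\|_F/\sqrt d$, which proves the second bound. ∎
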